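# The Limits of Task-Based Pricing of Large Language Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider that sells token budgets needs to know only the distribution of a scalar aggregate of each buyer's task values. We ask what this distribution implies for welfare when the provider instead contracts optimally on individual tasks, a screening problem with infinite-dimensional types. We assume a homogeneous technology, with returns $\sigma$ to inference and $\hat\sigma$ to fine-tuning, where $\sigma+\hat\sigma<1$, and an aggregate demand with increasing elasticity. We find the highest buyer surplus compatible with each level of profit and show that it is the same as under market segmentation. If $2\sigma+\hat\sigma\le1$, we determine the entire set of profit and surplus pairs explicitly. Under this condition, task contracts and segmentation generate the same set exactly when there is no fine-tuning; with fine-tuning, task contracts can yield less total surplus than every segmentation. For all admissible returns, spending on compute never falls, while the value buyers obtain from it can fall if and only if $2\sigma+\hat\sigma<1$.

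## 1 Introduction

A token budget leaves the buyer of a large language model (LLM) free to decide where computation goes. Providers can take some of this freedom away. They can limit the number of requests, cap the length of each request, or reserve allowances for particular uses. This paper asks who gains and who loses when they do.

Bergemann, Bonatti, and Smolin (2025), henceforth BBS, supply the framework. Each buyer has private values for a continuum of tasks, but demand for token budgets depends only on one number, the *aggregate type*. The optimal budget menu is therefore determined by the distribution $F$ of aggregate types. This distribution is also all that an analyst can learn from total token purchases. Once tasks become contractible, the reduction fails. BBS solve three special cases of the resulting problem, and no general solution is known.

We show that the welfare question can be answered without such a solution. We fix $F$, let the underlying population of task profiles vary, and characterize the outcomes of the provider's optimal task contracts. Throughout, the technology is homogeneous with decreasing returns, and the demand curve $1-F$ has increasing elasticity. There are three main results.

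First, we find the highest buyer surplus at each level of profit (Proposition 2). It is obtained by capping the markups of the budget menu. This yields a test that uses only token data. If no markup in the budget menu exceeds $1/(\sigma+\hat\sigma)$, then any gain for the provider lowers buyer surplus, whatever the task profiles. Otherwise both sides can gain.

Second, when $2\sigma+\hat\sigma\le1$, we characterize every possible outcome (Proposition 3). The outcomes fill a curved triangle. Its lower boundary uses the same markup caps as its upper boundary, but denies the affected buyers service on some of their tasks. Every point arises from a vertically ordered population for which a menu of request limits is optimal. The quantity $2\sigma+\hat\sigma$ also marks an economic threshold: task contracts can use more compute to produce less value exactly when it is below one (Proposition 4). When it exceeds one, we do not determine the lower boundary.

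Third, we compare contracting on tasks with observing information about buyers (Proposition 5). The two always have the same upper boundary. When $2\sigma+\hat\sigma\le1$, they have the same set of outcomes if and only if there is no fine-tuning. Fine-tuning is shared across a buyer's tasks, so excluding tasks destroys more value than excluding the same share of buyers.

**Related Literature.** The form of our question comes from Bergemann, Brooks, and Morris (2015), who characterize the outcomes of all segmentations of a single-good market. Our lower-boundary construction adapts their equal-revenue markets from buyers to tasks. Haghpanah and Siegel (2022) ask when their triangle survives with several products.

The closest results concern one-dimensional types. Bergemann, Heumann, and Wang (2026) solve for the buyer-optimal segmentation of a Mussa and Rosen (1978) market and extend their method to Pareto-efficient outcomes. For segmentation, the majorization constraint, the optimality of an elasticity floor, and the elasticity test for buyer gains are theirs. We show that a constraint of the same form governs optimal screening with any number of tasks. We also find the lower boundary, where the two problems can differ. Bergemann, Heumann, and Morris (2023) use Hölder's inequality to bound surplus shares across one-dimensional type distributions. Corollary 2 extends their efficiency guarantee to multidimensional types and shows that fine-tuning changes the sharp constant.

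In multidimensional screening, Armstrong (1996) gives conditions under which cost-based tariffs, here token budgets, are optimal. That case is one vertex of our triangle. Our necessary conditions specialize the variational approach of Rochet and Choné (1998). Carroll (2017) fixes the marginal distributions of values and maximizes worst-case profit. We fix the distribution of a norm and study a provider that knows the population. Our extremal populations are comonotonic, as in Yang (2026), but our bounds impose no such order.

## 2 Model

### 2.1 Tasks and Technology

We use the single-model environment of BBS with their assumption of homogeneous fine-tuning. A buyer's type is a measurable profile $w:[0,1]\to[0,1]$ of task values. Inference tokens $x_i$ and fine-tuning tokens $z$ produce quality $q_i=\Psi(x_i)\Phi(z)$ on task $i$. A buyer who pays $t$ obtains $\langle w,q\rangle-t$, where $\langle w,q\rangle\triangleq\int_0^1w_iq_i\,di$. Each class of tokens has a constant, strictly positive marginal cost.

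**Assumption 1 (Technology).** $\Psi$ and $\Phi$ are continuous, nonnegative, increasing, and not identically zero. They are homogeneous of degrees $\sigma>0$ and $\hat\sigma\ge0$, with $\gamma\triangleq\sigma+\hat\sigma<1$.

When $\hat\sigma=0$, $\Phi$ is constant and there is no fine-tuning. Define
$$p\triangleq\frac1{1-\sigma},\qquad r\triangleq\frac1{1-\gamma}\ge p,\qquad \theta(w)\triangleq\|w\|_p .$$
The number $\theta(w)$ is the aggregate type.

Given $z$, the cheapest way to deliver $q$ has an inference cost proportional to $(\|q\|_{1/\sigma}/\Phi(z))^{1/\sigma}$. When $\hat\sigma>0$, reaching a level $\Phi$ has a cost proportional to $\Phi^{1/\hat\sigma}$. Minimizing the sum, as in Lemma 3 of BBS, and choosing units gives
$$C(q)=\gamma\,\|q\|_{1/\sigma}^{1/\gamma}.$$
By Hölder's inequality, for any nonnegative profile $\psi\in L^p$,
$$\max_{q\ge0}\ \langle\psi,q\rangle-C(q)=\frac{\|\psi\|_p^r}{r},\qquad\text{attained only at } q=\|\psi\|_p^{r-p}\,\psi^{p-1}. \tag{1}$$
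Every $q\ge0$ has this form for a unique $\psi$, its *marginal cost profile* $\psi=\nabla C(q)$. Moreover, $\|q\|_{1/\sigma}=\|\psi\|_p^{r-1}$ and $\langle\psi,q\rangle=\|\psi\|_p^r=C(q)/\gamma$.

### 2.2 Mechanisms and Outcomes

A *population* is a Borel distribution of types in $L^p$. The provider knows the population but not the buyer's type. A *task mechanism* is a measurable map $w\mapsto(q(w),t(w))\in L_+^{1/\sigma}\times\mathbb R$ that is incentive compatible and individually rational on a set of types of probability one. Its *outcome* is the pair of profit and buyer surplus,
$$\Pi\triangleq\mathbb E[t-C(q)],\qquad U\triangleq\mathbb E[\langle w,q\rangle-t].$$

**Definition 1 (Welfare Set).** $\mathcal W(F)$ is the set of outcomes of profit-maximizing task mechanisms, across all populations in which $\theta(w)$ has distribution $F$.

**Assumption 2 (Demand).** $F$ has a continuous, strictly positive density $f$ on its support $[\underline\theta,1]$, where $0\le\underline\theta<1$. The elasticity $\theta f(\theta)/(1-F(\theta))$ is increasing.

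The elasticity condition is weaker than an increasing hazard rate. Let $h\triangleq(1-F)/f$, let $\varphi(\theta)\triangleq\theta-h(\theta)$ be the virtual type, and let
$$y(\theta)\triangleq\max\{\varphi(\theta),0\}/\theta,\qquad \underline y\triangleq y(\underline\theta),$$
with $y(0)=0$. The function $y$ is continuous and increasing, and equals one only at $\theta=1$.

A token budget of aggregate quality $Q$ is worth $\theta Q$ to the buyer, who uses it to produce $q=Q\,(w/\theta)^{p-1}$ (BBS, Proposition 2). By Hölder's inequality, every budget menu is therefore also a task mechanism. The optimal budget menu sets $Q=(\theta y)^{r-1}$ (BBS, Proposition 3), so $1/y$ is its markup. Its outcome and the first-best surplus are
$$\Pi_0=\tfrac1r\,\mathbb E[\theta^ry^r],\qquad U_0=\mathbb E[\theta^ry^{r-1}(1-y)],\qquad \Pi^*=\tfrac1r\,\mathbb E[\theta^r].$$
Every outcome in $\mathcal W(F)$ has $\Pi_0\le\Pi\le\Pi^*$ and $U\ge0$.

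**Notation.** Monotonicity is weak unless called strict. Powers of profiles are taken task by task. Assumptions 1 and 2 are maintained in all results. Appendix A contains the proofs.

## 3 Markups under Task Contracts

### 3.1 A Restriction on Every Optimal Mechanism

Task contracts allow the markup to differ across a buyer's tasks. Given a mechanism, let $\psi(w)=\nabla C(q(w))$ and define
$$\eta(w)\triangleq\frac{\langle\psi(w),w^{p-1}\rangle}{\theta(w)^p}.$$
This is the average of the inverse markups $\psi_i/w_i$, weighted by the efficient token shares $w_i^p/\theta^p$. Under the optimal budget menu, $\eta=y$.

**Lemma 1 (Add-On Condition).** *Consider any population, whether or not it satisfies Assumption 2. If a mechanism is optimal among task mechanisms, or among budget menus, then*
$$\mathbb E[t]=\mathbb E\|\psi\|_p^r=r\Pi \tag{2}$$
*and*
$$\mathbb E[\theta\eta\,\mathbf 1_{\theta\ge v}]\ge v\Pr(\theta\ge v)\quad\text{for all }v>0. \tag{3}$$

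However intricate its menu, the provider can always offer a small quality increment at unit price $v$ and let the buyer choose its distribution across tasks. Buyers with $\theta\ge v$ accept. Condition (3) says that the cost of this add-on is at least its revenue, and the revenue depends only on $F$.

Lemma 1 discards nearly all of the provider's optimality conditions. We will see that, together with participation and the bounds on profit, it suffices to describe $\mathcal W(F)$ when $2\sigma+\hat\sigma\le1$.

### 3.2 A Family of Solvable Populations

For $k\in[\underline y,1]$ and $\lambda\in[0,1]$, define
$$\mu(\theta)\triangleq\max\{y(\theta),k\},\qquad s(\theta)\triangleq\lambda+(1-\lambda)\frac{y(\theta)}{\mu(\theta)},$$
with $s=1$ if $\mu=0$. Suppose type $\theta$ faces markup $1/\mu$ on tasks that account for a share $s$ of his efficient token use, and receives nothing on the rest. The associated outcome is
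$$\Pi(k,\lambda)\triangleq\tfrac1r\,\mathbb E\big[\theta^r\mu^rs^{r/p}\big],\qquad U(k,\lambda)\triangleq\mathbb E\big[\theta^r\mu^{r-1}(1-\mu)s^{r/p}\big]. \tag{4}$$

A population is *vertically ordered* if it has one profile $w(\theta)$ for each aggregate type and every $w_i(\theta)$ increases in $\theta$. A *request plan* specifies a number of requests, a common token allowance per request, and fine-tuning tokens. The buyer chooses the tasks, using at most one request on each.

**Proposition 1 (Attainable Outcomes).** *For every $(k,\lambda)\in[\underline y,1]\times[0,1]$, the pair (4) belongs to $\mathcal W(F)$. It is the unique optimal outcome for a vertically ordered population, and it is implemented by a menu of request plans.*

In these populations, each buyer has a set of equally valuable top tasks. Higher types have more of them and value them more. To the extent that the aggregate type grows through the number of tasks, a request limit screens it without leaving rents. This lowers the markup.

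When $\lambda=1$, a buyer's other tasks are worthless. When $\lambda=0$, they have value, but that value rises so quickly across types that serving them is unprofitable.

## 4 The Welfare Set

The functions in (4) are continuous. We can write
$$r\Pi(k,\lambda)=\mathbb E\big[\theta^r\mu^{\sigma r}(\lambda\mu+(1-\lambda)y)^{r/p}\big].$$
For $k>\underline y$, the event $0<y<k$ has positive probability. Hence profit is strictly increasing in $k$, and strictly increasing in $\lambda$ when $k>\underline y$.

The curve with $\lambda=1$ runs from $(\Pi_0,U_0)$ to $(\Pi^*,0)$ and is the graph of a function $\overline U(\Pi)$. The curve with $\lambda=0$ runs from $(\Pi_0,U_0)$ to $(\Pi_1,0)$, where
$$\Pi_1\triangleq\tfrac1r\,\mathbb E[\theta^ry^{r/p}].$$
It is the graph of a function $\underline U(\Pi)$, which we extend by zero on $[\Pi_1,\Pi^*]$.

### 4.1 How Much Can Buyers Gain?

**Proposition 2 (Upper Boundary).** *For every $\Pi\in[\Pi_0,\Pi^*]$, the highest $U$ such that $(\Pi,U)\in\mathcal W(F)$ is $\overline U(\Pi)$.*

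The best case for buyers thus serves every valued task and lowers only the highest markups.

**Corollary 1 (Markup Test).** *The highest buyer surplus in $\mathcal W(F)$ is $U(\max\{\gamma,\underline y\},1)$.*

1. *If $\underline y\ge\gamma$, every outcome in $\mathcal W(F)$ has $U\le U_0$, with strict inequality whenever $\Pi>\Pi_0$.*
2. *If $\underline y<\gamma$, some outcome in $\mathcal W(F)$ has both $U>U_0$ and $\Pi>\Pi_0$.*

The critical markup $1/\gamma$ is the one a monopolist would choose if it had to use a single proportional markup on all tokens. Buyers can gain from task contracts only if the budget menu excludes some of them or charges some of them more than this at the margin.

### 4.2 How Much Can Buyers Lose?

**Proposition 3 (Welfare Set).** *If $2\sigma+\hat\sigma\le1$, then*
$$\mathcal W(F)=\big\{(\Pi,U):\ \Pi_0\le\Pi\le\Pi^*,\ \ \underline U(\Pi)\le U\le\overline U(\Pi)\big\},$$
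*and every point of this set has the form (4).*

The condition covers every technology whose overall returns to scale $\gamma$ are at most one half. Under it, neither horizontal differences among buyers nor contracts that name particular tasks add any outcomes to those of Proposition 1.

**Corollary 2 (Efficiency).** *If $2\sigma+\hat\sigma\le1$, every outcome in $\mathcal W(F)$ satisfies*
$$\Pi+\sigma U\ \ge\ \Pi_1\ \ge\ \gamma^{r/p}\,\Pi^*.$$
*The lowest total surplus is $\Pi_1$. It is attained only at $(\Pi_1,0)$ and is strictly below $\Pi_0+U_0$. The constant $\gamma^{r/p}$ is the best possible across distributions satisfying Assumption 2.*

For one-dimensional types and $\gamma\le1/2$, Bergemann, Heumann, and Morris (2023, Proposition 3) show that the optimal menu generates at least the fraction $\gamma$ of first-best surplus. Without fine-tuning, $r=p$, and their guarantee survives infinitely many dimensions. With fine-tuning, it fails.

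The next result explains the role of $2\sigma+\hat\sigma$. Call $V\triangleq\mathbb E\langle w,q\rangle$ the *gross value* produced.

**Proposition 4 (Compute and Value).** *Relative to the optimal budget menu, an optimal task mechanism multiplies expected token cost by $\Pi/\Pi_0\ge1$.*

1. *If $2\sigma+\hat\sigma\ge1$, gross value never falls. Equivalently, $U_0-U\le r(\Pi-\Pi_0)$ on $\mathcal W(F)$.*
2. *If $2\sigma+\hat\sigma<1$, gross value strictly falls in some population. If also $\underline y=0$, the ratio $(U_0-U)/(\Pi-\Pi_0)$ is unbounded above on $\mathcal W(F)$.*

A given average inverse markup $\eta<1$ can be reached in two extreme ways. Marking up all tasks equally preserves the fraction $\eta^{r-1}$ of efficient gross value. Dropping some tasks and pricing the rest at marginal cost preserves the fraction $\eta^{r/p}$. Dropping tasks is the more destructive exactly when $r/p>r-1$, that is, when $2\sigma+\hat\sigma<1$.

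## 5 Tasks versus Segments

A provider could instead discriminate by learning about its buyers. In a *segmentation*, it observes a signal of $\theta$ and offers the optimal budget menu for each realization. Let $\mathcal S(F)$ be the set of resulting outcomes. This set depends on the technology only through $\gamma$.

**Proposition 5 (Tasks and Segments).**

1. *For every $\Pi\in[\Pi_0,\Pi^*]$, the highest $U$ such that $(\Pi,U)\in\mathcal S(F)$ is $\overline U(\Pi)$.*
2. *If $\hat\sigma=0$ and $\sigma\le1/2$, then $\mathcal S(F)=\mathcal W(F)$.*
3. *If $\hat\sigma>0$ and $2\sigma+\hat\sigma\le1$, then $\mathcal S(F)\subsetneq\mathcal W(F)$. Every segmentation generates total surplus strictly above $\Pi_1$.*

Serving a share $s$ of the buyers of a given type has the same effect on (3) as serving a share $s$ of each buyer's tasks. The first preserves the fraction $s$ of value. The second preserves only $s^{r/p}$, because a buyer with fewer tasks is also given less fine-tuning. The exponents agree exactly when $\hat\sigma=0$.

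## 6 Task-Based Pricing in Practice

**An example.** Let $\theta$ be uniform on $[0,1]$ and $\sigma=\hat\sigma=1/4$. The table reports percentages of first-best surplus.

| Regime | Profit | Buyer surplus | Total |
|---|---:|---:|---:|
| Token budgets | 50.0 | 25.0 | 75.0 |
| Tasks, best for buyers $(k=1/2,\ \lambda=1)$ | 55.6 | 33.3 | 88.9 |
| Tasks, best for the provider $(k=1,\ \lambda=1)$ | 100.0 | 0 | 100.0 |
| Tasks, least efficient $(k=1,\ \lambda=0)$ | 55.4 | 0 | 55.4 |
| Segmentation, least efficient | 62.5 | 0 | 62.5 |

The last row applies Proposition 5 to $\sigma=1/2$ and $\hat\sigma=0$, which has the same $\gamma$. The populations in the second and fourth rows buy the same token totals under every budget menu, and they give the provider almost the same gain from task contracts. Buyer surplus rises by a third in one and vanishes in the other.

**Message limits.** Several of the subscriptions documented by BBS count messages or requests. Proposition 1 shows that plans of this kind, with a token allowance per request, can produce any of the three task outcomes in the table. The provider need not inspect what a request is for.

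**Separate allowances.** Suppose the provider can only set a separate inference budget for each of finitely many task categories. On each category, replace $w$ by the constant with the same $p$-norm. This preserves $F$ and the value of every such plan. For the modified population, these plans are optimal among task mechanisms, since averaging quality within a category preserves values and lowers cost. The optimal outcome therefore lies in $\mathcal W(F)$, and all our bounds apply.

## 7 Conclusion

The aggregate type does not determine the optimal task contract. Under homogeneous technology and increasing demand elasticity, however, its distribution determines the most that buyers can obtain at each level of profit. When $2\sigma+\hat\sigma\le1$, it gives an explicit description of every possible outcome.

The lower boundary for $2\sigma+\hat\sigma>1$ remains open. In that range, Proposition 1 gives attainable outcomes and Proposition 4 gives a lower bound, but the two do not meet. It would also be useful to know how much of the welfare set can be reached with a fixed number of task categories.

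## Appendix A: Proofs and Derivations

Write $D\triangleq1-F$, $R(\theta)\triangleq\theta D(\theta)$, and $\nu\triangleq\sigma r$. Then $R'=-\varphi f$ and $\nu=r-r/p$. Also, $\nu-1$ has the sign of $2\sigma+\hat\sigma-1$.

Let $\theta_0\triangleq\inf\{\theta:y(\theta)>0\}$, which is strictly positive. On $[\theta_0,1]$ we have $\varphi=\theta y$, and below $\theta_0$ we have $h\ge\theta$. For $k>\underline y$, let $\theta_k\triangleq\min\{\theta:y(\theta)\ge k\}$.

We often use the coordinates $T=r\Pi$ and $V=U+T$. The symbols $T_0$, $V_0$, $T(k,\lambda)$, and $V(k,\lambda)$ are defined accordingly.

**Proof of Lemma 1.** Participation gives $t-C(q)\le\|q\|_{1/\sigma}-C(q)\le1/r$, and optimal profit is nonnegative. Since $C$ is superlinear in the norm, $C(q)$ and $t$ are integrable.

The incentive and participation constraints are linear and homogeneous in $(q,t)$. Sums and positive multiples of task mechanisms are therefore task mechanisms, and the same is true of budget menus. In particular, $\alpha\mathbb E[t]-\alpha^{1/\gamma}\mathbb E[C(q)]$ is maximized at $\alpha=1$. This gives $\mathbb E[t]=\mathbb E[C(q)]/\gamma$ and hence (2).

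Next, consider the budget menu $\tilde q=(w/\theta)^{p-1}\mathbf 1_{\theta\ge v}$, $\tilde t=v\mathbf 1_{\theta\ge v}$. Adding $\varepsilon(\tilde q,\tilde t)$ cannot raise profit, so
$$v\Pr(\theta\ge v)\le\mathbb E\left[\frac{C(q+\varepsilon\tilde q)-C(q)}{\varepsilon}\right].$$
The quotients are integrable. By convexity, they decrease to $\langle\psi,\tilde q\rangle=\theta\eta\mathbf 1_{\theta\ge v}$ as $\varepsilon\downarrow0$. This proves (3). $\square$

**Proof of Proposition 1.** We ignore the null event $\theta=1$.

*Step 1: Sufficient properties.* We construct profiles $w(\theta)$, an increasing $C^1$ function $G\le1$, and sets $A(\theta)$ of *active* tasks with measure $N(\theta)$. Let $\dot w_i$ denote the lower right derivative in $\theta$. The construction has three properties.

- **(a)** Each $w_i(\theta)$ is increasing, and $\|w(\theta)\|_p=\theta$. Moreover, $w_i(\theta)\le G(\theta)$, with equality on $A(\theta)$.
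- **(b)** $N$ is increasing and $G^pN=\theta^ps$. Wherever $\mu>0$, we have $hG'=(1-\mu)G$.
- **(c)** On active tasks, $h\dot w_i\ge(1-\mu)w_i$. On inactive tasks, $h\dot w_i\ge w_i$.

To see that these suffice, set $\psi(\theta)=\mu G\,\mathbf 1_{A(\theta)}$, so that $\|\psi\|_p^r=\theta^r\mu^rs^{r/p}$. In any task mechanism, buyer utility $u$ satisfies
$$u(\theta')-u(\theta)\ge\langle w(\theta')-w(\theta),q(\theta)\rangle.$$
By (a), $u$ is increasing. Fatou's lemma and (c) give $hu'\ge\langle w-\psi,q\rangle$ almost everywhere. Since $u$ is nonnegative and increasing, $\mathbb E[u]\ge\int u'D\,d\theta=\mathbb E[hu']$. Using (1),
$$\Pi\le\mathbb E[\langle\psi,q\rangle-C(q)]\le\tfrac1r\,\mathbb E\|\psi\|_p^r=\Pi(k,\lambda). \tag{5}$$

Now let $q(\theta)$ be the maximizer in (1) for $\psi(\theta)$. It is constant on $A(\theta)$ and zero elsewhere, so a plan with $N(\theta)$ requests delivers it. Its total quality
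$$B(\theta)\triangleq\int_0^1 q_i(\theta)\,di=(\mu G)^{r-1}N^{r/p}$$
is increasing. Set $u(\theta)=\int_{\underline\theta}^\theta G'B$ and $t=GB-u$.

By (a), type $\theta$ obtains $u(\theta)\ge0$ from his own plan. From plan $\theta'$, whichever tasks he applies it to, he obtains at most
$$u(\theta')+\big(G(\theta)-G(\theta')\big)B(\theta')\le u(\theta).$$
The inequality holds because $G$ and $B$ are increasing. The menu is thus incentive compatible.

By (b), $\mathbb E[u]=\mathbb E[(1-\mu)GB]=U(k,\lambda)$. Since $(1-\mu)GB=\langle w-\psi,q\rangle$, both inequalities in (5) are equalities. Any other optimal mechanism has the same allocation almost surely, by (1), and hence the same outcome.

If $k=\underline y$, properties (a)–(c) hold with $w_i(\theta)=G(\theta)=\theta$ and all tasks active. From now on, let $k>\underline y$.

*Step 2: The value of an active task.* If $k=1$, set $G\equiv1$. Otherwise set
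$$G(\theta)=\begin{cases}\theta_k\,\big(D(\theta_k)/D(\theta)\big)^{1-k},&\theta<\theta_k,\\ \theta,&\theta\ge\theta_k.\end{cases}$$
In both cases $G$ is strictly positive, increasing, and $C^1$, with $hG'=(1-\mu)G$. Since $h/\theta\ge1-y\ge1-\mu$, the ratio $\theta/G$ is increasing. Therefore
$$n_1\triangleq(\theta/G)^p,\qquad n_0\triangleq(\theta/G)^p\,y/\mu$$
are continuous and increasing, and both equal one from $\theta_k$ onward.

*Step 3: The case $\lambda=1$.* Let $A(\theta)=(0,n_1(\theta)]$ and $w(\theta)=G(\theta)\mathbf 1_{A(\theta)}$. Properties (a)–(c) follow from Step 2, since inactive tasks have value zero.

*Step 4: The case $\lambda=0$.* Let $A(\theta)=(0,n_0(\theta)]$. Task $i\in(0,1]$ becomes active at $\tau_i\triangleq\min\{\theta\ge\theta_0:n_0(\theta)\ge i\}$. Put $\rho\triangleq DG$, so that $h\rho'=-\mu\rho$ and $\rho(1)=0$. Define
$$w_i(\theta)=\frac{\rho(\max\{\theta,\tau_i\})}{D(\theta)}\quad\text{for }\theta\ge\theta_0,\qquad w_i(\theta)=\frac\theta{\theta_0}\,w_i(\theta_0)\quad\text{for }\theta<\theta_0 .$$

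For $\theta\ge\theta_0$, active tasks have value $G$. Inactive tasks have value at most $G$, because $\rho$ is decreasing, and they satisfy $h\dot w_i=w_i$. For $\theta<\theta_0$, all tasks are inactive and $h\dot w_i\ge w_i$. There we also have $w_i\le\theta G(\theta_0)/\theta_0\le G(\theta)$. Each $w_i$ is continuous and increasing.

It remains to check the norm. On $[\theta_0,1)$,
$$-n_0\,(\rho^p)'=p\,n_0\rho^p\mu/h=pR^py/h=-(R^p)'.$$
For $\theta\ge\theta_0$, Fubini's theorem then gives
$$\int_0^1\rho(\max\{\theta,\tau_i\})^p\,di=-\int_\theta^1n_0\,(\rho^p)'=R(\theta)^p .$$
Thus $\|w(\theta)\|_p=\theta$. The same holds below $\theta_0$ by scaling.

*Step 5: Intermediate $\lambda$.* Divide the tasks into intervals of lengths $\lambda$ and $1-\lambda$. Place a linearly relabeled copy of Step 3 on the first and of Step 4 on the second. The norm remains $\theta$, and $N=\lambda n_1+(1-\lambda)n_0=(\theta/G)^ps$. Properties (a)–(c) are inherited. $\square$

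**Preliminary inequalities.** Consider an optimal task mechanism for any population with aggregate distribution $F$. Let $\ell(\theta)\ge0$ be bounded and increasing, and zero wherever $y=0$. Then
$$\mathbb E\big[\theta^r\ell(\theta)(\eta-y)\big]\ge0. \tag{6}$$
Indeed, for $v\ge\theta_0$ we have $vD(v)=\mathbb E[\theta y\mathbf 1_{\theta\ge v}]$, so (3) reads $\mathbb E[\theta(\eta-y)\mathbf 1_{\theta\ge v}]\ge0$. The increasing function $\theta^{r-1}\ell(\theta)$ is almost everywhere a nonnegative mixture of these indicators.

For each type with $\theta>0$, define
$$a\triangleq\langle w,q\rangle/\theta^r,\qquad \xi\triangleq\|\psi\|_p/\theta .$$
By (2), $V=\mathbb E[\theta^ra]$ and $T=\mathbb E[\theta^r\xi^r]$. Hölder's inequality gives
$$a\le\xi^{r-1},\qquad\eta\le\xi. \tag{7}$$

For bounds in the other direction, divide $w$ and $\psi$ by $\theta$. Then $\|w\|_p=1$, $\|\psi\|_p=\xi$, and $\langle w,\psi^{p-1}\rangle=a\xi^{p-r}$. If $p\le2$, Hölder's inequality with weights $p-1$ and $2-p$ gives
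$$\eta=\int(w\psi^{p-1})^{p-1}(\psi^p)^{2-p}\le(a\xi^{p-r})^{p-1}\,\xi^{p(2-p)}.$$
Raising this to the power $r/p$ yields $\eta^{r/p}\le a^\nu(\xi^r)^{1-\nu}$. When $\eta>0$, define $j>0$ by the first equality below. We obtain
$$\xi^r=\eta^{r/p}j^\nu,\qquad a\ge\eta^{r/p}j^{\nu-1},\qquad j\ge\eta, \tag{8}$$
where the last inequality follows from $\xi\ge\eta$.

If $p\ge2$, Jensen's inequality for the probability measure $w_i^p\,di$ gives $\eta^{p-1}\le\langle w,\psi^{p-1}\rangle$. Hence
$$a\ge\xi^{r-p}\eta^{p-1}\ge\eta^{r-1}. \tag{9}$$

**Proof of Proposition 2.** Attainment follows from Proposition 1. For the bound, fix $k\in(\underline y,1]$ and let
$$H(\xi)\triangleq\xi^{r-1}-\frac\gamma k\,\xi^r,\qquad\text{so that}\qquad -H'(\xi)=(r-1)\,\xi^{r-1}\Big(\frac1k-\frac1\xi\Big).$$
Thus $-H'$ is negative below $k$, and nonnegative and increasing from $k$ onward.

Set $\ell(\theta)=-H'(\mu(\theta))$. The function $H(\xi)+\ell\xi$ is then maximized over $\xi\ge0$ at $\xi=\mu$. By (7),
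$$a-\frac\gamma k\,\xi^r\le H(\xi)\le H(\mu)-\ell\,(\xi-\mu)\le H(\mu)-\ell\,(\eta-y).$$
The last step uses $\xi\ge\eta$ and the fact that $\mu=y$ wherever $\ell>0$. The function $\ell$ meets the requirements of (6). Multiplying by $\theta^r$ and taking expectations gives
$$V-V(k,1)\le\frac\gamma k\,\big(T-T(k,1)\big). \tag{10}$$

If $T>T_0$, choose $k$ with $T(k,1)=T$ to obtain $U\le\overline U(\Pi)$. If $T=T_0$, the right side is negative for every $k>\underline y$, and letting $k\downarrow\underline y$ gives $U\le U_0$. $\square$

**Proof of Corollary 1.** The function $\mu^{r-1}(1-\mu)$ is strictly increasing on $[0,\gamma]$ and strictly decreasing on $[\gamma,1]$. Hence, within $[\underline y,1]$, $U(k,1)$ is strictly increasing below $\gamma$ and strictly decreasing above it. The claims follow from Proposition 2. $\square$

**Proof of Proposition 3.** The hypothesis gives $\nu\le1$ and $\sigma\le1/2$, so $p\le2$.

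*Step 1: A pointwise bound.* Fix $k\in(\underline y,1]$ and let $\beta\triangleq(1-\nu)/(\nu k)\ge0$. The function $j^{\nu-1}+\beta j^\nu$ has derivative $(1-\nu)j^{\nu-2}(j/k-1)$. Its minimum over $j\ge\eta$ is therefore attained at $\max\{\eta,k\}$. By (8),
$$a+\beta\xi^r\ge K(\eta)\triangleq\begin{cases}\eta^{r/p}\,k^{\nu-1}/\nu,&\eta\le k,\\ \eta^{r-1}+\beta\eta^r,&\eta\ge k.\end{cases}$$
This also holds when $\eta=0$.

*Step 2: Convexity.* The two branches of $K$ agree at $k$, where both have derivative $k^{r-2}(1/\sigma-1)$. The first branch is convex because $r\ge p$. On the second,
$$K''(\eta)=(r-1)\eta^{r-3}(r-2+r\beta\eta)\ge(r-1)\eta^{r-3}(1/\sigma-2)\ge0.$$
So $K$ is increasing and convex on $[0,\infty)$.

*Step 3: The lower boundary.* Let $\ell=K'(y)$ where $y>0$, and $\ell=0$ elsewhere. Then $K(\eta)\ge K(y)+\ell\,(\eta-y)$, and $\ell$ meets the requirements of (6). Since $K(y)=y^{r/p}(\mu^{\nu-1}+\beta\mu^\nu)$, we obtain
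$$V+\beta T\ \ge\ \mathbb E[\theta^rK(y)]=V(k,0)+\beta\,T(k,0). \tag{11}$$

If $T_0<T\le r\Pi_1$, choose $k$ with $T(k,0)=T$ to obtain $U\ge\underline U(\Pi)$. If $T=T_0$, then (11) gives $V\ge V(k,0)$, and we let $k\downarrow\underline y$. If $T>r\Pi_1$, the required bound is $U\ge0$. Together with Proposition 2, this shows that $\mathcal W(F)$ lies in the stated region.

*Step 4: Filling the region.* At $\Pi_0$ the region contains only the budget outcome. Fix $\Pi\in(\Pi_0,\Pi^*]$. Let $k'$ solve $\Pi(k',1)=\Pi$. Let $k''$ solve $\Pi(k'',0)=\Pi$ if $\Pi\le\Pi_1$, and set $k''=1$ otherwise.

By continuity and strict monotonicity, $k'\le k''$, and each $k\in[k',k'']$ has a unique $\lambda(k)$ with $\Pi(k,\lambda(k))=\Pi$. This solution is continuous in $k$. The surplus $U(k,\lambda(k))$ equals $\overline U(\Pi)$ at $k'$. It equals $\underline U(\Pi)$ at $k''$, where we use $U(1,\lambda)=0$ if $\Pi>\Pi_1$. It takes every value in between, and Proposition 1 attains each of them. $\square$

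**Proof of Corollary 2.** At $k=1$ we have $r(1+\beta)=1/\sigma$, so (11) becomes $\Pi+\sigma U\ge\Pi_1$. Since $\sigma<1$, total surplus is at least $\Pi_1$, with equality only at $(\Pi_1,0)$. Proposition 1 attains this point. The budget outcome belongs to $\mathcal W(F)$ and has $U_0>0$, so its total surplus is strictly higher.

Integration by parts gives
$$\mathbb E[\theta^ry]\ge\mathbb E[\theta^{r-1}\varphi]=\gamma\,\mathbb E[\theta^r]+\underline\theta^r/r.$$
Jensen's inequality, for the probability measure proportional to $\theta^r\,dF$, then yields $\Pi_1\ge\gamma^{r/p}\Pi^*$.

For sharpness, take $\underline\theta>0$ and $D(\theta)$ proportional to $\theta^{-r}-1$. The elasticity $r/(1-\theta^r)$ is increasing, and $y=\gamma+\theta^r/r$. The normalized measure $\theta^r\,dF$ is proportional to $d\theta/\theta$ and concentrates at zero as $\underline\theta\downarrow0$. Hence $\Pi_1/\Pi^*\to\gamma^{r/p}$. $\square$

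**Proof of Proposition 4.** By (2), expected token cost is $(r-1)\Pi$ in both regimes. This proves the first assertion.

Suppose $\nu\ge1$. Then $1-\gamma\le\sigma\le\gamma$, so $r\ge2$. We have $a\ge\eta^{r-1}$, by (8) if $p\le2$ and by (9) otherwise. The function $\eta^{r-1}$ is convex. Applying (6) with $\ell=(r-1)y^{r-2}\mathbf 1_{y>0}$ gives $V\ge\mathbb E[\theta^ry^{r-1}]=V_0$.

Suppose $\nu<1$. Applying (11) to the budget outcome gives, for every $k>\underline y$,
$$V_0-V(k,0)\ge\beta\,\big(T(k,0)-T_0\big)>0.$$
At the outcome indexed by $(k,0)$, the ratio in the statement is thus at least $r(1+\beta)$. If $\underline y=0$, we can let $k\downarrow0$, and $\beta$ diverges. $\square$

**Proof of Proposition 5.** Lemma 1 holds within each segment, and (2) and (3) survive averaging over segments. Every segmentation also has $\Pi_0\le\Pi\le\Pi^*$ and $U\ge0$. The bounds in Propositions 2 and 3 used optimality only through these facts. Thus $U\le\overline U(\Pi)$ on $\mathcal S(F)$, and $\mathcal S(F)\subseteq\mathcal W(F)$ when $\nu\le1$.

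*Part 1.* No information gives $k=\underline y$, and full information gives $k=1$. For intermediate $k$ we use nested segments, as in Bergemann, Heumann, and Wang (2026). Let
$$L(\theta)=\begin{cases}D(\theta_k)\,(\theta_k/\theta)^{1/(1-k)},&0<\theta<\theta_k,\\ D(\theta),&\theta\ge\theta_k,\end{cases}$$
so that $L=-(1-\mu)\theta L'$ on the support.

Define $\Gamma_1\triangleq-f/L'$. Below $\theta_k$ it equals $(1-k)(D/L)(\theta/h)$. The factor $D/L$ is increasing because $h\ge(1-k)\theta$ there, and $\theta/h$ is increasing by Assumption 2. From $\theta_k$ onward, $\Gamma_1=1$. Thus $\Gamma_1$ is a distribution function on $[\underline\theta,\theta_k]$, with no mass at zero.

Let segment $\tau$ contain mass $L(\max\{\theta,\tau\})$ of types at least $\theta$, and weight it by $d\Gamma_1(\tau)$. The segments add up to $F$, because
$$\int L(\max\{\theta,\tau\})\,d\Gamma_1(\tau)=-\int_\theta^1\Gamma_1L'=D(\theta).$$
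In every segment the virtual type is $\mu\theta$, which is increasing. The optimal quality is therefore $(\mu\theta)^{r-1}$, and the outcome is (4) with $\lambda=1$.

*Part 2.* For $\underline y<k<1$, let $P\triangleq\theta L$, so that $P'=\mu\theta L'$. The function $\Gamma_0\triangleq\Gamma_1y/\mu$ is a distribution function on $[\theta_0,\theta_k]$, and $\Gamma_0P'=R'$ on $[\theta_0,1]$.

For $\theta\ge\theta_0$, let segment $\tau$ contain mass $P(\max\{\theta,\tau\})/\theta$ of types at least $\theta$. Below $\theta_0$, extend this function continuously in proportion to $D$. With weights $d\Gamma_0(\tau)$, the segments add up to $F$, because
$$\int P(\max\{\theta,\tau\})\,d\Gamma_0(\tau)=-\int_\theta^1\Gamma_0P'=R(\theta)\qquad\text{for }\theta\ge\theta_0.$$

In segment $\tau$, the virtual type is $\mu\theta$ above $\tau$, zero on $(\theta_0,\tau)$, and nonpositive below $\theta_0$. Types above $\tau$ receive quality $(\mu\theta)^{r-1}$, and the others are excluded. Across segments, the density of served types is $-L'\Gamma_0=fy/\mu$. Since $r=p$, the outcome is (4) with $\lambda=0$.

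For $k=1$, let the mass of types at least $\theta$ in segment $\tau\in[\theta_0,1]$ be $\mathbf 1_{\theta\le\tau}/\theta$, extended below $\theta_0$ as before. With weights $-R'(\tau)\,d\tau$, these equal-revenue segments add up to $F$. Only the atom at $\tau$ is served, efficiently and without rent. The outcome is $(\mathbb E[\theta^ry]/r,0)=(\Pi_1,0)$.

Finally, $\mathcal S(F)$ is convex, since one can randomize publicly between signals. It contains both boundary curves and hence the whole region in Proposition 3.

*Part 3.* Consider a segmentation with $U=0$. Within a segment, two distinct aggregate types cannot both receive positive quality and zero rent, since the higher would imitate the lower. So, up to null sets, each segment serves at most one type, at price $t=\theta Q$. If that type has positive mass, (2) gives $\theta Q=\|\psi\|_pQ$.

Under budget menus, $\psi$ is proportional to $w$. It follows that $\eta=\xi\in\{0,1\}$ almost surely. Applying (6) with $\ell=\mathbf 1_{y>0}$,
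$$r\Pi=\mathbb E[\theta^r\eta]\ge\mathbb E[\theta^ry]>\mathbb E[\theta^ry^{r/p}]=r\Pi_1,$$
where the strict inequality uses $r>p$. Hence $(\Pi_1,0)\notin\mathcal S(F)$. By Corollary 2, every other point of $\mathcal W(F)$ has total surplus strictly above $\Pi_1$. $\square$
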